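\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dds}{\frac{\mathrm{d}}{\mathrm{d}s}}
\newcommand{\Tr}{\mathrm{T}}
\newcommand{\mpr}{m_{\mathrm{prior}}}
\newcommand{\Ppr}{P_{\mathrm{prior}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Law}{Law}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A short proof of a mean-field limit]{A short proof of the mean-field
limit for affine invariant ensemble transform methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62F15, 65C05, 65C35, 34F05}
\keywords{Mean-field limit, Propagation of chaos, Interacting particle systems,
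Ensemble Kalman filter, Logistic regression}

\begin{abstract}
We revisit the theorem of Bhandari, Pidstrigach and Reich that their
deterministic ensemble sampler for Bayesian logistic regression approaches its
mean-field limit at rate $J^{-1/2}$ in the ensemble size $J$. We show that, for
every initial ensemble, the coupling error is at most a deterministic constant
times the sampling error of finitely many averages. The theorem then follows
from the formula for the variance of a sample mean. The proof needs no
bootstrapping, stopping times or tail estimates. It also covers the associated
homotopy method and every initial distribution with a finite fourth moment.
\end{abstract}

\maketitle

\section{Introduction}

In a Bayesian inverse problem, a prior on a parameter $\theta\in\R^D$ and a
negative log-likelihood $\Psi$ determine the posterior
\[
  \dd\pi_{\rm post}(\theta)\propto e^{-\Psi(\theta)}\,\dd\pi_{\rm prior}(\theta).
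\]
Methods of ensemble Kalman type approximate it by $J$ particles that interact
through their empirical mean and covariance. Bhandari, Pidstrigach and Reich
\cite{BPR} study two such interacting particle systems (IPSs) for logistic
regression. Their main theorem gives the rate $J^{-1/2}$ for the mean-field
limit on bounded time intervals. The difficulty is that the covariance
multiplies the drift. The drift is therefore only locally Lipschitz, and the
constant in Gr\"onwall's inequality is random and unbounded. The purpose of this
paper is to give a short and elementary proof of that theorem.

\subsection{The logistic regression model}

Let $\Phi=(\phi^1,\dots,\phi^N)\in\R^{D\times N}$ collect the features and
$d\in\{0,1\}^N$ the labels of a data set. With $\sigma(z)=1/(1+e^{-z})$ and
$y_n(\theta)=\sigma(\langle\theta,\phi^n\rangle)$, the cross-entropy loss is
\[
  \Psi(\theta)=-\sum_{n=1}^N\bigl\{d^n\log y_n(\theta)
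  +(1-d^n)\log(1-y_n(\theta))\bigr\}.
\]
Its derivatives are $\nabla\Psi=\Phi(y-d)$ and $D^2\Psi=\Phi R\Phi^\Tr$, where
$R$ is diagonal with entries $y_n(1-y_n)$. We write $|\cdot|$ for the Euclidean
norm, which for matrices is the Frobenius norm. Since $\sigma$, $\sigma'$ and
$\sigma''$ are bounded, there is an $L$ such that
\begin{equation}\label{eq:Psi}
  |\nabla\Psi|\le L,\qquad D^2\Psi\succeq0,\qquad
  \nabla\Psi\text{ and }D^2\Psi\text{ are $L$-Lipschitz}.
\end{equation}
Nothing else about $\Psi$ will be used. The prior is $\mathcal N(\mpr,\Ppr)$
with $\Ppr$ positive definite.

\subsection{Literature review}

For Lipschitz interactions, mean-field limits follow from the stability estimate
of Dobrushin \cite{Dob} or from the coupling with independent particles
described by Sznitman \cite{Szn}. Two techniques are commonly used to extend the
coupling argument to interactions through a covariance.

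The first is the bootstrapping of Ding and Li \cite{DL1,DL2}, in which a crude
rate is improved repeatedly. The proof in \cite{BPR} takes this route. It rests
on an exponential moment of the initial sample covariance, on the
Burkholder--Davis--Gundy inequality, and on bounds in every $L^p$ for seven
ensemble statistics.

The second is localization, as in Gerber, Hoffmann and Vaes \cite{GHV} and Vaes
\cite{Vaes}, and more recently Tan and Chen \cite{TC}. These papers treat
stochastic dynamics other than those of \cite{BPR}, but theirs is the simplest
earlier method we know, and the closest to ours. In \cite{Vaes}, both particle
systems are stopped when an empirical moment becomes large. The stopped error is
estimated in a higher $L^r$ norm. That estimate and the Marcinkiewicz--Zygmund
inequality bound the probability of stopping, and H\"older's inequality with
further moment bounds controls the exceptional event. We take from these works
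the idea of treating typical and atypical ensembles separately. Our pathwise
bound is also similar in spirit to \cite[Corollary 3.3]{GHV}, a Lipschitz
estimate in which only one of the two measures needs to be bounded.

For deterministic updates, Kwiatkowski and Mandel \cite{KM} prove convergence of
the square root filter by combining continuity estimates with the law of large
numbers for the initial ensemble. Balasubramanian, Banerjee and Korba \cite{BBK}
localize on the initial second moment in their analysis of Stein variational
gradient descent, and they obtain the rate $J^{-1/2}$ for the first two moments
when the target is Gaussian and the kernel is bilinear. These $J^{-1/2}$ rates
rely on closed equations for the empirical mean and covariance, which are not
available in logistic regression.

\subsection{Outline and contribution}

Our observation is that an atypical initial ensemble has a large sampling error,
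and that a deterministic a priori bound controls the entire trajectory by this
same error. The estimate that Gr\"onwall's inequality gives for typical
ensembles therefore extends to all ensembles, and no exceptional event is left
to estimate. Probability enters once, through the variance of a sample mean.

Section \ref{sec:systems} recalls the two IPSs. Section \ref{sec:mfl} states and
proves the mean-field limit, Theorem \ref{thm:main}. The appendices prove the
two deterministic estimates that it uses, and deduce well-posedness from them.
Apart from elementary inequalities, we rely only on the Picard--Lindel\"of
theorem and Gr\"onwall's inequality.

\section{Dynamical system formulations}\label{sec:systems}

For a probability measure $\mu$ on $\R^D$ with a finite second moment, we write
$\mu[h]=\int h\,\dd\mu$ and denote its mean and covariance by $m_\mu$ and
$P_\mu$. An ensemble $\theta_s=(\theta_s^1,\dots,\theta_s^J)$ has the empirical
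measure $\mu_{\theta_s}=\frac1J\sum_j\delta_{\theta^j_s}$. Both methods take the
form
\begin{equation}\label{eq:ips}
  \dds\theta_s^j=b(\mu_{\theta_s})(\theta_s^j),\qquad
  \theta_0^1,\dots,\theta_0^J\ \text{i.i.d.\ with law }\mu_0 .
\end{equation}
In \cite{BPR} the law $\mu_0$ is Gaussian. We assume throughout only that
$\mu_0[|x|^4]<\infty$. No covariance other than $\Ppr$ needs to be invertible.

\subsection{The homotopy method}

The moment matching method of \cite{PR,BPR} has the drift
\begin{equation}\label{eq:hom}
  b_0(\mu)(x)=-\tfrac12P_\mu\Phi\bigl(\mu[R]\Phi^\Tr(x-m_\mu)+2(\mu[y]-d)\bigr).
\end{equation}

\subsection{The deterministic second-order sampler}

The sampler of \cite{BPR} adds a prior term and a term that spreads the
ensemble:
\begin{equation}\label{eq:sampler}
  b_1(\mu)(x)=b_0(\mu)(x)-\tfrac12P_\mu\Ppr^{-1}(x+m_\mu-2\mpr)
  +\tfrac12(x-m_\mu).
\end{equation}
We treat \eqref{eq:hom} and \eqref{eq:sampler} together. Fix $\kappa\in\{0,1\}$
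and let $b=b_\kappa$. Then
\begin{equation}\label{eq:drift}
  b(\mu)(x)=-P_\mu g_\mu+\tfrac12(\kappa I-P_\mu H_\mu)(x-m_\mu),
\end{equation}
where
\[
  g_\mu=\mu[\nabla\Psi]+\kappa\Ppr^{-1}(m_\mu-\mpr),\qquad
  H_\mu=\mu[D^2\Psi]+\kappa\Ppr^{-1}\succeq0 .
\]

\section{Theoretical results on the mean-field limit}\label{sec:mfl}

The mean-field PDE is the continuity equation associated with \eqref{eq:ips},
\begin{equation}\label{eq:pde}
  \partial_s\mu_s=-\operatorname{div}\bigl(\mu_s\,b(\mu_s)\bigr),
\end{equation}
started from $\mu_0$. As in \cite{BPR}, we compare the IPS with the mean-field
particles that have the same initial values:
\begin{equation}\label{eq:mfode}
  \dds\eta_s^j=b(\mu_s)(\eta_s^j),\qquad \eta_0^j=\theta_0^j .
\end{equation}
We fix $T>0$. The constants $c$, $C$ and $C_T$ are deterministic and depend only
on $T$, $\mu_0$, $\Psi$ and the prior. The symbol $\E$ always refers to the
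random initial ensemble, and $\W$ is the $2$-Wasserstein distance for the
Euclidean norm.

\subsection{Structure of the mean-field systems}\label{sec:structure}

By \eqref{eq:drift}, the drift depends on $\mu$ only through the average of
\[
  f(x)=\bigl(x,\ xx^\Tr,\ \nabla\Psi(x),\ D^2\Psi(x)\bigr).
\]
More precisely, since $P_\mu=\mu[xx^\Tr]-m_\mu m_\mu^\Tr$, we have
\begin{equation}\label{eq:poly}
  b(\mu)(x)=a(\mu[f])+A(\mu[f])\,x
\end{equation}
for a vector-valued polynomial $a$ and a matrix-valued polynomial $A$.

A solution of \eqref{eq:pde} is a family of probability measures with finite
second moments such that $s\mapsto\mu_s[f]$ is continuous and
\begin{equation}\label{eq:weak}
  \mu_t[\varphi_t]-\mu_0[\varphi_0]
  =\int_0^t\mu_s\bigl[\partial_s\varphi_s
  +\langle b(\mu_s),\nabla\varphi_s\rangle\bigr]\,\dd s
\end{equation}
for all $t>0$ and $\varphi\in C_c^1([0,t]\times\R^D)$. Given a solution,
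\eqref{eq:mfode} is an inhomogeneous linear ODE with continuous deterministic
coefficients. Its flow $F_s$ is therefore global, consists of invertible affine
maps, and satisfies
\begin{equation}\label{eq:flow}
  |F_s(x)|\le C(1+|x|),\qquad s\le T .
\end{equation}
For $\varphi_s=\psi\circ F_s^{-1}$ with $\psi\in C_c^1(\R^D)$, the integrand in
\eqref{eq:weak} vanishes. Hence $\mu_s$ is the image of $\mu_0$ under $F_s$, and
the particles $\eta_s^j=F_s(\theta_0^j)$ are i.i.d.\ with law $\mu_s$. In
particular, $\mu_s$ is Gaussian if $\mu_0$ is.

It is convenient to represent measures by random vectors, as in Lions' lectures
\cite{Car}. For a probability space $\Omega$ and $X\in L^2(\Omega;\R^D)$, let
$\|X\|$ be the norm of $X$ and $\mu_X$ its law, and consider the ODE
\begin{equation}\label{eq:lift}
  \dds X_s=b(\mu_{X_s})(X_s)\qquad\text{in }L^2(\Omega;\R^D).
\end{equation}
For a fixed initial ensemble, the IPS \eqref{eq:ips} is the case
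$\Omega=\{1,\dots,J\}$ with the uniform measure. Accordingly,
$\|\theta_s\|^2=\frac1J\sum_j|\theta_s^j|^2$.

\subsection{Statement and proof of results}

\begin{proposition}\label{prop:exist}
The IPS \eqref{eq:ips}, the PDE \eqref{eq:pde} and the system \eqref{eq:mfode}
each have exactly one solution on $[0,\infty)$.
\end{proposition}

The proof is in Appendix \ref{sec:exist}. We define the coupling error and the
sampling error by
\[
  \Delta_s=\|\theta_s-\eta_s\|,\qquad
  \varepsilon_s=\Bigl|\frac1J\sum_{j=1}^Jf(\eta_s^j)-\mu_s[f]\Bigr| .
\]

\begin{theorem}\label{thm:main}
There is a constant $C_T$ such that, for every $J\ge1$ and every realization of
the initial ensemble,
\begin{equation}\label{eq:pathwise}
  \sup_{s\le T}\Delta_s\le
  C_T\Bigl(\varepsilon_0+\int_0^T\varepsilon_s\,\dd s\Bigr),
\end{equation}
and such that
\begin{equation}\label{eq:rate}
  \E\Bigl[\,\sup_{s\le T}\Delta_s^2\Bigr]^{1/2}\le C_TJ^{-1/2}.
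\end{equation}
In particular, for all $s\le T$ and $1\le k\le J$,
\begin{align}
  \E\bigl[\W(\mu_{\theta_s},\mu_{\eta_s})\bigr]&\le C_TJ^{-1/2},
  \label{eq:emp}\\
  \W\bigl(\Law(\theta_s^1,\dots,\theta_s^k),\,\mu_s^{\otimes k}\bigr)
  &\le C_T\,k^{1/2}J^{-1/2}.\label{eq:prod}
\end{align}
\end{theorem}

\begin{proof}
Since $xx^\Tr$ is a component of $f$ and $\theta_0=\eta_0$, taking the trace
gives
\[
  \|\theta_0\|^2\le\mu_0[|x|^2]+\sqrt D\,\varepsilon_0 .
\]
For $s\le T$ we have $\|\theta_s\|\le C(1+\|\theta_0\|^2)$ by Proposition
\ref{prop:apriori} below, and $\|\eta_s\|\le C(1+\|\theta_0\|)$ by
\eqref{eq:flow}. Moreover, $\mu_s[f]$ is deterministic and continuous in $s$.
Hence there is a constant $c$ with
\begin{equation}\label{eq:size}
  \|\theta_s\|+\|\eta_s\|+|\mu_s[f]|\le c\,(1+\varepsilon_0),\qquad s\le T .
\end{equation}

If $\varepsilon_0\ge1$, then \eqref{eq:size} gives $\Delta_s\le2c\,\varepsilon_0$,
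and \eqref{eq:pathwise} holds.

If $\varepsilon_0<1$, then the three terms on the left of \eqref{eq:size} are at
most $2c$ throughout $[0,T]$. The local Lipschitz estimate of Lemma
\ref{lem:lip}, with the deterministic constant $K=K_{2c}$, gives
\[
  \Delta_t\le\int_0^t\bigl\|b(\mu_{\theta_s})(\theta_s)
  -b(\mu_s)(\eta_s)\bigr\|\,\dd s
  \le K\int_0^t(\Delta_s+\varepsilon_s)\,\dd s,\qquad t\le T.
\]
By Gr\"onwall's inequality, $\Delta_t\le Ke^{KT}\int_0^T\varepsilon_s\,\dd s$,
and \eqref{eq:pathwise} holds again.

The $\eta_s^j$ are i.i.d.\ with law $\mu_s$, and $|f(F_s(x))|\le C(1+|x|^2)$ by
\eqref{eq:Psi} and \eqref{eq:flow}. The formula for the variance of a sample
mean therefore yields
\[
  \E[\varepsilon_s^2]=\frac{\mu_s[|f|^2]-|\mu_s[f]|^2}{J}
  \le\frac{C(1+\mu_0[|x|^4])}{J},\qquad s\le T .
\]
Minkowski's inequality now turns \eqref{eq:pathwise} into \eqref{eq:rate}, after
enlarging $C_T$.

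Pairing $\theta_s^j$ with $\eta_s^j$ shows that
$\W(\mu_{\theta_s},\mu_{\eta_s})\le\Delta_s$, which gives \eqref{eq:emp}.
Finally, the pairs $(\theta_s^j,\eta_s^j)$ are exchangeable, so
$\E\sum_{j\le k}|\theta_s^j-\eta_s^j|^2=k\,\E[\Delta_s^2]$. Since
$(\eta_s^1,\dots,\eta_s^k)$ has law $\mu_s^{\otimes k}$, this gives
\eqref{eq:prod}.
\end{proof}

The a priori bound used above is the following. It is proved in Appendix
\ref{sec:apriori}.

\begin{proposition}\label{prop:apriori}
There is a constant $C$, independent of $\Omega$ and $X_0$, such that every
solution of \eqref{eq:lift} satisfies
\[
  \|X_s\|\le C(1+\|X_0\|^2)
\]
at all times $s\in[0,T]$ at which it is defined.
\end{proposition}

\begin{remark}
The theorem in \cite[Section 3.2]{BPR} is printed as a bound on
$\E[\W(\mu_{\theta_s},\mu_s^N)]$, with $\mu_s^N$ described as a product of
copies of $\mu_s$. Taken literally, these two measures live on different spaces.
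The quantity announced in \cite[Section 3]{BPR} and estimated in the proof there
is the one in \eqref{eq:emp}, by way of $\E[\Delta_s]\le C_TJ^{-1/2}$. The
corresponding statement about product measures is \eqref{eq:prod}. Theorem
\ref{thm:main}, with $\kappa=1$ and $\mu_0$ Gaussian, contains all of these.

One cannot replace $\mu_{\eta_s}$ by $\mu_s$ in \eqref{eq:emp}. If $\mu_0$ has a
bounded density, then for a small $\rho>0$ independent of $J$, any $J$ balls of
radius $\rho J^{-1/D}$ carry at most half of its mass. Thus
$\W(\mu_{\theta_0},\mu_0)\ge\rho J^{-1/D}/\sqrt2$, which rules out the rate
$J^{-1/2}$ for $D\ge3$.
\end{remark}

\section{Conclusions}

The mean-field limit of \cite{BPR} follows from a local Lipschitz estimate, an a
priori bound and one variance computation. The argument treats both methods at
once. It gives the rate in mean square, with the supremum over $[0,T]$ inside
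the expectation, and it does not require Gaussian initial data. It does use that
the dynamics are deterministic, so it does not replace localization for samplers
driven by noise. As in \cite{BPR}, the constant depends on $T$.

\appendix

\section{A preliminary lemma}

\begin{lemma}\label{lem:lip}
For every $r>0$ there is a constant $K_r$, depending only on $r$, $\Psi$ and the
prior, with the following property. Let $X,Y\in L^2(\Omega;\R^D)$, and let $\nu$
be a probability measure on $\R^D$ with a finite second moment. If $\|X\|$,
$\|Y\|$ and $|\nu[f]|$ are at most $r$, then
\[
  \|b(\mu_X)(X)-b(\nu)(Y)\|\le K_r\bigl(\|X-Y\|+|\mu_Y[f]-\nu[f]|\bigr).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:Psi} and the identity $xx^\Tr-zz^\Tr=x(x-z)^\Tr+(x-z)z^\Tr$,
\[
  |f(x)-f(z)|\le(1+2L+|x|+|z|)\,|x-z| .
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:flip}
  |\mu_X[f]-\mu_Y[f]|\le(1+2L+2r)\,\|X-Y\| .
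\end{equation}
Put $u=\mu_X[f]$ and $v=\nu[f]$. Then $|v|\le r$, and \eqref{eq:flip} with $0$
in place of $Y$ shows that $|u|\le|f(0)|+(1+2L+2r)r$. By \eqref{eq:poly},
\[
  \|b(\mu_X)(X)-b(\nu)(Y)\|
  \le|a(u)-a(v)|+r\,|A(u)-A(v)|+|A(v)|\,\|X-Y\| .
\]
Polynomials are bounded and Lipschitz on bounded sets, so the right-hand side is
at most a constant times $|u-v|+\|X-Y\|$. It remains to use \eqref{eq:flip} in
$|u-v|\le|\mu_X[f]-\mu_Y[f]|+|\mu_Y[f]-\nu[f]|$.
\end{proof}

\section{Proofs of the propositions}

\subsection{A priori bound}\label{sec:apriori}

As in \cite{BPR}, the covariance is bounded by discarding a dissipative term. We
do the same for the mean, in the coordinates that whiten the prior. This keeps
the bound quadratic in $\|X_0\|$.

\begin{proof}[Proof of Proposition \ref{prop:apriori}]
Write $m_s$, $P_s$, $g_s$, $H_s$ for the quantities associated with $\mu_{X_s}$.
By \eqref{eq:drift},
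\[
  \dds m_s=-P_sg_s,\qquad
  \dds(X_s-m_s)=\tfrac12(\kappa I-P_sH_s)(X_s-m_s).
\]
Since $\tr P_s=\|X_s-m_s\|^2$ and $H_s\succeq0$,
\[
  \dds\tr P_s=\kappa\tr P_s-\tr(P_sH_sP_s)\le\tr P_s,
\]
and so $\tr P_s\le e^T\|X_0\|^2$.

Next let $S=\Ppr^{-1/2}$ and $w_s=S(m_s-\mpr)$. Then
\[
  \dds w_s=-SP_s\,\mu_{X_s}[\nabla\Psi]-\kappa\,SP_sS\,w_s .
\]
Using $SP_sS\succeq0$, $|\nabla\Psi|\le L$ and $|P_s|\le\tr P_s$, we obtain
\[
  \dds\sqrt{1+|w_s|^2}\le L|S|\tr P_s\le L|S|e^T\|X_0\|^2 .
\]
Integrating and using $|m_0|\le\|X_0\|$ gives $|m_s|\le C(1+\|X_0\|^2)$. The
claim follows from $\|X_s\|\le|m_s|+(\tr P_s)^{1/2}$.
\end{proof}

\subsection{Existence and uniqueness}\label{sec:exist}

\begin{proof}[Proof of Proposition \ref{prop:exist}]
By \eqref{eq:flip}, $\mu_Y[f]$ is bounded when $\|Y\|$ is. Lemma \ref{lem:lip}
with $\nu=\mu_Y$ thus shows that the right-hand side of \eqref{eq:lift} is
Lipschitz on every ball of $L^2(\Omega;\R^D)$. By the Picard--Lindel\"of theorem
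in a Banach space, there is a unique maximal solution, and it is global unless
its norm becomes unbounded in finite time. Proposition \ref{prop:apriori}
excludes this, since $T$ is arbitrary. The choice $\Omega=\{1,\dots,J\}$ settles
\eqref{eq:ips}.

Now take $\Omega=(\R^D,\mu_0)$ and $X_0(x)=x$, and set $\mu_s=\mu_{X_s}$. The
map $s\mapsto\mu_s[f]$ is continuous by \eqref{eq:flip}. Identity
\eqref{eq:weak} is the chain rule for $s\mapsto\int\varphi_s(X_s)\,\dd\mu_0$,
which applies because the first derivatives of $\varphi$ are bounded and
uniformly continuous. Thus $\mu_s$ solves \eqref{eq:pde}.

Conversely, Section \ref{sec:structure} shows that any solution of
\eqref{eq:pde} is the image of $\mu_0$ under its own affine flow $F_s$. Hence
$s\mapsto F_s\in L^2(\Omega;\R^D)$ solves \eqref{eq:lift} with $F_0=X_0$. It
follows that $F_s=X_s$, so the solution of \eqref{eq:pde} is unique. Finally,
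\eqref{eq:mfode} is a linear ODE with continuous coefficients and has a unique
global solution.
\end{proof}

\end{document}
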